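\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{A Smoothness Threshold for the Residual in Incremental Practical Stabilization of Unknown Strict-Feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Incremental input-to-state practical stability ($\delta$-ISpS) allows trajectories to differ by a residual, which learning-based designs attribute to model error. We ask how small static state feedback can make this residual, measured in the coordinates of the plant. For $h$-stage strict-feedback systems whose $i$th drift lies in a ball of a Mat\'ern reproducing kernel Hilbert space of smoothness $\nu_i$, there is a dichotomy. If $\nu_i\ge 1-1/(h-i)$ for all $i\le h-2$, a linear feedback with a random gain attains any positive residual with high probability, using no data. Otherwise the worst-case residual has a positive lower bound that neither data nor exact knowledge removes. The same threshold holds, apart from its endpoint, for an integrator chain whose first drift is a Mat\'ern Gaussian process sample. At the endpoint with $h=3$, where the covariance is $s^2e^{-|y-y'|/\ell}$, the supremum over operating points of the optimal semiglobal residual is almost surely equal to $s^2/\ell$.
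\end{abstract}

\section{Introduction}
Incremental stability compares the trajectories of a system with one another \cite{angeli}. It underlies the construction of symbolic models \cite{pola}, and backstepping enforces it for known smooth systems in strict-feedback form \cite{zamani}. For unknown drifts, Sundarsingh, Dey and Jagtap \cite{source} combine backstepping with Gaussian process (GP) regression. They introduce incremental input-to-state practical stability ($\delta$-ISpS), in which trajectories may differ by a residual $c$, and they bound $c$ by the regression error. This raises a question. How small can the residual be made, and is it really the price of not knowing the model?

Earlier work gives sufficient conditions. The residual has been removed for unknown polynomial systems \cite{zaker}, and recently for fully actuated systems with a $C^2$ drift learned by a GP \cite{sangeerth}. For Lipschitz triangular systems, the classical high-gain scaling \cite{gauthier} removes it as well. The closest result for rougher systems is due to Bernard, Praly and Andrieu \cite{bernard}: a high-gain observer has arbitrarily small error when the H\"older exponents of the nonlinearities exceed certain values. Limits on all feedback laws are known in discrete time \cite{xie}, but there they are caused by uncertainty. We know of no earlier lower bound on the $\delta$-ISpS residual that holds for every controller.

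We first answer the question under the reproducing kernel Hilbert space (RKHS) assumption of \cite{source}, for Mat\'ern kernels. Whether the worst-case residual can be made arbitrarily small does not depend on data at all (Theorem~\ref{thm:main}). It can be if and only if the smoothness of stage $i$ is at least $1-1/(h-i)$ for every $i\le h-2$. Sufficiency of the strict inequalities is the state-feedback counterpart of \cite{bernard}. The new parts are necessity and the endpoint, which is reached by randomizing the gain. The obstruction is also typical: below the threshold, it occurs at every local minimum of a GP sample placed in the first stage of an integrator chain (Corollary~\ref{cor:samples}).

We then compute exact values for the third-order chain at the critical smoothness $1/2$. Here initial states and inputs range over arbitrary bounded sets, and the controller must keep a prescribed operating point as an equilibrium. For a GP sample with covariance $s^2e^{-|y-y'|/\ell}$, the supremum of the optimal residual over all operating points is $s^2/\ell$ (Theorem~\ref{thm:OU}). The obstruction is an avalanche of the kind found in the Brownian model of Barkhausen noise \cite{abbm}, and it obeys the real Loewner equation. The constants in our two case studies therefore come from known transitions: that of the Schramm--Loewner evolution at parameter $4$ \cite{rohde,beliaev}, and Lind's H\"older constant $4$ \cite{lind}. What we add is the link to the residual, and a feedback law that matches the resulting lower bound (Theorem~\ref{thm:third}).

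\section{Incremental Input-to-State Practical Stability}
\subsection{Notations}
We write $\|\cdot\|$ for the infinity norm, $|\cdot|$ for the Euclidean norm, and $\|\upsilon\|_\infty$ for the essential supremum of a signal. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones, $H^\tau(\R^d)$ is the $L^2$ Sobolev space of order $\tau$, and $\sat(r)=\max(-1,\min(1,r))$. The modulus of continuity of a map $g$ on $\R^d$ is
\[
\omega_g(r)=\sup_{\|p-p'\|\le r}\|g(p)-g(p')\|.
\]
It satisfies $\omega_g(tr)\le(1+t)\omega_g(r)$ for $t\ge0$. A real number $a$ is a \emph{point of increase} of $f:\R\to\R$ if $(y-a)(f(y)-f(a))\ge0$ for all $y$ near $a$.

\subsection{Control System}
Consider a plant $\dot\xi=F(\xi,u)$ with $F$ continuous, under a control law
\begin{equation}\label{eq:law}
u=\kappa(\xi)+\upsilon .
\end{equation}
Here $\kappa$ is continuous, and the external input $\upsilon$ is measurable and locally bounded. Solutions exist but need not be unique, and all estimates are required of all maximal solutions. An \emph{operating point} is a pair $(x^*,u^*)$ with $F(x^*,u^*)=0$.

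\subsection{The Optimal Residual}
\begin{definition}\label{def:isps}
The closed loop is $\delta$-ISpS on $(X,U)$ with residual $c$ if all solutions that start in $X$, under inputs with values in $U$, exist for all $t\ge0$, and there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that any two of them satisfy
\begin{equation}\label{eq:isps}
\|\xi(t)-\xi'(t)\|\le\beta(\|\xi(0)-\xi'(0)\|,t)+\gamma(\|\upsilon-\upsilon'\|_\infty)+c,\qquad t\ge0 .
\end{equation}
The property is \emph{global} if $X$ and $U$ are the whole state and input spaces.
\end{definition}

This is \cite[Definition 2.2]{source} with the metric fixed. It has to be fixed before residuals can be compared, since every forward complete system has residual $c$ in the metric $\min(\|x-x'\|,c)$.

\begin{definition}\label{def:opt}
The \emph{optimal residual} $c^*$ at an operating point $(x^*,u^*)$ is the infimum of the numbers $c>0$ with the following property. For all bounded sets $X$ and $U$, some law \eqref{eq:law} with $\kappa(x^*)=u^*$ makes the closed loop $\delta$-ISpS on $(X,U)$ with residual $c$.
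\end{definition}

The controller in this definition may use exact knowledge of the plant.

\begin{remark}\label{rem:hold}
Suppose that $c^*<c_0$. Taking $\xi'\equiv x^*$ and $\upsilon=\upsilon'=0$ in \eqref{eq:isps} shows that every state close enough to $x^*$ can be kept forever at distance less than $c_0$ from $x^*$. Our lower bounds on $c^*$ show that no control signal does this. They are therefore not a consequence of using static feedback.
\end{remark}

\section{System Description}
This section describes the plants and the two kinds of prior knowledge, and proves the estimates needed for each.

\subsection{Strict-Feedback Form}
We study the systems
\begin{equation}\label{eq:sf}
\dot\xi_i=f_i(\xi_1,\dots,\xi_i)+\xi_{i+1}\quad(1\le i<h),\qquad \dot\xi_h=f_h(\xi)+u,
\end{equation}
with $\xi_i\in\R^n$. Known nonzero coefficients of $\xi_{i+1}$ and $u$, as in \cite{source}, can be scaled to one. The \emph{chain} is the scalar case with a single drift $f$:
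\begin{equation}\label{eq:chain}
\dot\xi_1=f(\xi_1)+\xi_2,\qquad \dot\xi_i=\xi_{i+1}\quad(2\le i<h),\qquad\dot\xi_h=u .
\end{equation}
Its operating points are $x^*=(a,-f(a),0,\dots,0)$, $u^*=0$, for $a\in\R$. We write $c^*(a)$ for the optimal residual there.

The first lemma says that a sufficiently rough drift outruns a small correction that has to pass through several integrators.

\begin{lemma}\label{lem:escape}
Let $m\ge2$ be an integer, $0<\theta<1-1/m$ and $L,r_0>0$. There is $c_0\in(0,r_0]$ such that the following holds for every $\eta\in(0,c_0)$. Let $y\in C^1[0,\infty)$ and $q\in C^{m-1}[0,\infty)$ satisfy
\[
y(0)=\eta,\qquad q(0)=\dots=q^{(m-2)}(0)=0,\qquad |q^{(m-1)}|\le c_0 .
\]
If $\dot y\ge Ly^\theta+q$ whenever $\eta/2\le y\le c_0$, then $y(t)>c_0$ for some $t$.
\end{lemma}
\begin{proof}
Since $m\theta<m-1$, there is $t_0\in(0,1]$ with $t_0^m\le r_0$ and $Lt^{m\theta}\ge(m+1)t^{m-1}$ on $[0,t_0]$. Put $c_0=t_0^m$, so that $|q(t)|\le t^{m-1}$. Suppose that $y\le c_0$ on $[0,t_0]$. Then there is a first $t\in(0,t_0]$ with $y(t)=\eta/2+t^m$, and at that time $\dot y\le mt^{m-1}$. But the hypothesis gives $\dot y>Lt^{m\theta}-t^{m-1}\ge mt^{m-1}$.
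\end{proof}

For the chain with $h=3$ we need a finer description. Write $(y,z)$ for $(\xi_1,\xi_2)$, and $w=f(y)+z$ for the velocity of $y$.

\begin{definition}
A \emph{braking arc} of rate $c>0$ is a solution on an interval $[0,T]$, $T>0$, of
\[
\dot y=w,\qquad\dot z=-c\sgn w,
\]
along which $w\ne0$ on $(0,T)$. Its \emph{length} is $|y(T)-y(0)|$. It is an \emph{avalanche from $a$} if $y(0)=a$ and $w(0)=0$.
\end{definition}

An avalanche thus leaves an operating point although it is braked from the start. The reflection $\xi\mapsto-\xi$ replaces $f$ by $-f(-\,\cdot)$ and exchanges the two directions of motion, so proofs need only treat $w>0$.

\begin{lemma}\label{lem:lower}
Let $h=3$. If there is an avalanche from $a$ of rate $c$ and length $D$, then $c^*(a)\ge\min(c,D)$.
\end{lemma}
\begin{proof}
Suppose not, and let $(y,z)$ be the avalanche. By Remark~\ref{rem:hold}, for small $\eta>0$ a solution $\xi$ from $x^*+(0,\eta,0)$ stays at distance less than $\min(c,D)$ from $x^*$. Then $\xi_2(t)>-f(a)-ct=z(t)$. Hence $\xi_1-y$ has a positive derivative at each of its zeros, including $t=0$. It follows that $\xi_1(T)\ge y(T)=a+D$, a contradiction.
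\end{proof}

\begin{lemma}\label{lem:brake}
Let $f$ be continuous, with $f(y)=o(|y|^{1/2})$ as $|y|\to\infty$, and suppose that it has no avalanche of rate $c$.
\begin{enumerate}
\item[(i)] Braking arcs of rate $c$ that start in a bounded set have bounded length and duration.
\item[(ii)] For all $R,\eta>0$ there is $\delta>0$ such that every such arc with $|y(0)|\le R$ and $|w(0)|\le\delta$ has length less than $\eta$ and satisfies $|w|<\eta$.
\item[(iii)] Along solutions of $\dot y=w$, $\dot z=-c$, the inequality $w\le0$ persists, and the forward solution from a point with $w=0$ is unique. The same holds for $\dot z=c$ and $w\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Consider an arc of length $D$, and let $G$ be $|z(0)|$ plus the maximum of $|f|$ along it. Then $0\le w\le G-ct$, so $T\le G/c$ and $D\le G^2/(2c)$. Since $G^2=o(D)$ as $D\to\infty$, both $D$ and $T$ are bounded.

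(iii) If $w$ passed from a nonpositive to a positive value, the piece after its last zero would be an avalanche. Now let $y,\tilde y$ be two solutions from a point with $w=0$. Both are nonincreasing. For $\tau>0$, the function $y(t+\tau)-\tilde y(t)$ is nonpositive at $t=0$ and has derivative $-c\tau$ at each zero, so it stays nonpositive. Letting $\tau\to0$ gives $y\le\tilde y$, and symmetry gives equality.

(ii) Otherwise, by (i) and the Arzel\`a--Ascoli theorem, a sequence of arcs converges to a solution with $\dot z=-c$, $w(0)=0$, $w\ge0$ and $w\not\equiv0$. This contradicts (iii).
\end{proof}

\subsection{Gaussian Process}
We use the following standard facts \cite{kanagawa}. The RKHS of a Mat\'ern kernel of smoothness $\nu>0$ on $\R^d$ is $H^{\nu+d/2}(\R^d)$, with an equivalent norm. Samples of the corresponding zero-mean GP on $\R$ are locally H\"older of every order below $\min(\nu,1)$. For $\nu<1$, their increments over a small distance $r$ have variance of order $r^{2\nu}$.

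\begin{assumption}\label{ass:rkhs}
Each component of $f_i$ has norm at most $B$ in the RKHS of a known Mat\'ern kernel of smoothness $\nu_i>0$ on $\R^{ni}$, where $B>0$ is known. The class of these plants \eqref{eq:sf} is denoted by $\mathcal F$.
\end{assumption}

\begin{definition}\label{def:design}
A \emph{design} is a measurable, possibly randomized, procedure of the following kind. It takes a fixed number $N\ge0$ of measurements of the drifts, at points that it may choose adaptively, with independent Gaussian noise of fixed positive variance. It then returns a triple $(\kappa,\beta,\gamma)$. It \emph{certifies residual $c$} for a plant if the closed loop is globally $\delta$-ISpS with residual $c$ and with the returned $\beta$ and $\gamma$.
\end{definition}

The next lemma is a form of the Besov embedding $H^{\nu+d/2}\subset B^\nu_{\infty,2}$. It shows that an RKHS function comes close to its H\"older bound at only a few scales.

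\begin{lemma}\label{lem:l2}
For $0<\nu<1$ and $g\in H^{\nu+d/2}(\R^d)$,
\[
\sum_{j\in\mathbb Z}\big(2^{j\nu}\omega_g(2^{-j})\big)^2\le C(\nu,d)\,\|g\|^2_{H^{\nu+d/2}} .
\]
\end{lemma}
\begin{proof}
Let $a_l$ be the $L^2$ norm of $|k|^{\nu+d/2}\hat g(k)$ on the annulus $2^l\le|k|<2^{l+1}$. By the Cauchy--Schwarz inequality, the integral of $|\hat g|$ over this annulus is at most $C2^{-l\nu}a_l$. Fourier inversion gives $\omega_g(r)\le C\int\min(1,r|k|)\,|\hat g(k)|\,dk$. Therefore
\[
2^{j\nu}\omega_g(2^{-j})\le C\sum_{l\in\mathbb Z}\min\big(2^{(j-l)\nu},2^{-(j-l)(1-\nu)}\big)a_l .
\]
The right side is the convolution of $(a_l)$ with a summable sequence, and Young's inequality completes the proof.
\end{proof}

Samples behave differently: near a minimum they are steep at every small scale.

\begin{lemma}\label{lem:min}
Let $f$ be a sample of a zero-mean Mat\'ern GP on $\R$, and let $\nu<\theta<1$. Almost surely, the local minimizers of $f$ are dense, and each local minimizer $a$ satisfies $f(a+t)-f(a)\ge(t/4)^\theta$ for all small $t>0$.
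\end{lemma}
\begin{proof}
The variance of the difference quotient at a fixed point diverges. By Fubini's theorem, $f$ is almost surely nondifferentiable almost everywhere. It is therefore monotone on no interval, and its local minimizers are dense.

For the second claim it suffices to treat the minimizer of $f$ on a fixed compact interval $I$ with rational endpoints, when it is interior. A continuous Gaussian process with nondegenerate increments almost surely has a unique minimizer on $I$ \cite[Lemma 2.6]{kim}. For $r=2^{-k}$ put
\[
I_j=I\cap[jr,(j+1)r],\qquad W_j=I\cap[(j+2)r,(j+5)r].
\]
Let $E_j$ be the event that $\min_If$ is attained in $I_j$, so that $\sum_j\Prob(E_j)\le2$. Let $A_j$ be the event that $E_j$ holds and $f(y)\le\min_If+r^\theta$ for some $y\in W_j$.

Fix a smooth $\varphi\ge0$ that is supported in $[1,6]$ and equals one on $[2,5]$. The RKHS norm of $\varphi(\cdot/r-j)$ is at most $Cr^{-\nu}$. Normalizing it gives a unit vector $g\ge0$ of the RKHS that vanishes on $I_j$ and is at least $r^\nu/C$ on $W_j$. Write $f=f^\perp+Zg$, with $Z$ standard normal and independent of $f^\perp$.

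Given $f^\perp$, the event $E_j$ is increasing in $Z$. Let $z_0\in[-\infty,\infty]$ be its threshold. Raising $Z$ by more than $Cr^{\theta-\nu}$ raises $f$ on $W_j$ by more than $r^\theta$ and leaves it unchanged on $I_j$. Hence
\[
A_j\subset\{z_0\le Z\le z_0+Cr^{\theta-\nu}\}.
\]
The normal density at $t$ is at most $(1+\max(t,0))\Prob(Z\ge t)$. Treating $z_0\le k$ and $z_0>k$ separately gives, for large $k$,
\[
\Prob(A_j)\le C(k+2)r^{\theta-\nu}\Prob(E_j)+e^{-k^2/2}.
\]
Only $O(2^k)$ of the sets $I_j$ are nonempty, so these probabilities are summable over $j$ and $k$. By the Borel--Cantelli lemma, no $A_j$ occurs for large $k$. Then $f(a+t)-f(a)>r^\theta\ge(t/4)^\theta$ whenever $2r\le t\le4r$ and $a+t\in I$.
\end{proof}

\section{Control Design Scheme and Its Limits}
We begin with the linear law
\begin{equation}\label{eq:hg}
\kappa_\lambda(x)=-\sum_{i=1}^h\binom{h}{i-1}\lambda^{h-i+1}x_i,\qquad\lambda\ge1 .
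\end{equation}
Let $A$ be the closed-loop matrix for $\lambda=1$ and zero drifts. All its eigenvalues equal $-1$, so $C_h=\sup_{t\ge0}e^{t/2}\|e^{At}\|$ is finite. The next estimate is the high-gain argument of \cite{gauthier,bernard}, written with moduli of continuity.

\begin{lemma}\label{lem:hg}
Let $c>0$ and $\lambda\ge1$ satisfy
\begin{equation}\label{eq:good}
\lambda^{h-i-1}\omega_{f_i}(c\lambda^{i-h})\le\frac{c}{4C_h},\qquad 1\le i\le h .
\end{equation}
Apply $\kappa_\lambda$, plus any constant, to \eqref{eq:sf}. Then the scaled difference $\zeta_i=\lambda^{h-i}(\xi_i-\xi_i')$ of any two solutions satisfies
\begin{equation}\label{eq:zeta}
\|\zeta(t)\|\le C_he^{-\lambda t/4}\|\zeta(0)\|+\frac{4C_h}{\lambda}\|\upsilon-\upsilon'\|_\infty+c .
\end{equation}
In particular, the closed loop is globally $\delta$-ISpS with residual $c$, $\beta(r,t)=C_h\lambda^{h-1}e^{-\lambda t/4}r$ and $\gamma(r)=4C_hr/\lambda$.
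\end{lemma}
\begin{proof}
By \eqref{eq:good} the drifts grow at most linearly, so solutions are complete. We have $\dot\zeta=\lambda A\zeta+d$, where $d_i$ is $\lambda^{h-i}$ times the difference of the two values of $f_i$, with $\upsilon-\upsilon'$ added to $d_h$. The arguments of $f_i$ differ by at most $\lambda^{i-h}\|\zeta\|$, so the values differ by at most $(1+\|\zeta\|/c)\,\omega_{f_i}(c\lambda^{i-h})$. Hence
\[
\|d\|\le\frac{\lambda}{4C_h}(c+\|\zeta\|)+\|\upsilon-\upsilon'\| .
\]
The norm $V(\zeta)=\sup_{t\ge0}e^{t/2}\|e^{At}\zeta\|$ satisfies $\|\zeta\|\le V(\zeta)\le C_h\|\zeta\|$ and $V(e^{At}\zeta)\le e^{-t/2}V(\zeta)$. Thus, almost everywhere,
\[
\dot V\le-\frac\lambda2V+C_h\|d\|\le-\frac\lambda4(V-c)+C_h\|\upsilon-\upsilon'\|_\infty .
\]
This gives \eqref{eq:zeta}. The last claim follows from $\|\xi-\xi'\|\le\|\zeta\|\le\lambda^{h-1}\|\xi-\xi'\|$.
\end{proof}

The first main result determines when the residual can be made arbitrarily small.

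\begin{theorem}\label{thm:main}
Let $\mathcal F$ be the class in Assumption~\ref{ass:rkhs}, and consider the condition
\begin{equation}\label{eq:thr}
\nu_i\ge1-\frac1{h-i}\qquad\text{for all }1\le i\le h-2 .
\end{equation}
\begin{enumerate}
\item[(i)] Suppose that \eqref{eq:thr} holds, and let $c,\epsilon\in(0,1)$. Choose $j$ uniformly from $\{1,\dots,\lceil C/(\epsilon c^2)\rceil\}$, where $C$ depends only on $\mathcal F$, and use \eqref{eq:hg} with $\lambda=2^j$. For every plant in $\mathcal F$, this design certifies residual $c$ with probability at least $1-\epsilon$, without any measurement. Moreover, $c^*=0$ at every operating point of every plant in $\mathcal F$.
\item[(ii)] Suppose that \eqref{eq:thr} fails. Then there is $c_0>0$, depending only on $\mathcal F$, such that some plant in $\mathcal F$ has an operating point with $c^*\ge c_0$. Moreover, for every design and every $\epsilon>0$, there is a $C^\infty$ plant in $\mathcal F$ for which the design certifies residual $c_0/2$ with probability less than $\epsilon$.
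\end{enumerate}
\end{theorem}
\begin{proof}
(i) Put
\[
Q_j=\max_{1\le i\le h}2^{j(h-i-1)}\omega_{f_i}\big(2^{-j(h-i)}\big),\qquad j\ge1 .
\]
We claim that $\sum_jQ_j^2\le C_{\mathcal F}$ uniformly on $\mathcal F$. For $i\le h-2$, let $m=h-i$ and $\alpha=1-1/m\le\nu_i$. The $i$th term is $2^{jm\alpha}\omega_{f_i}(2^{-jm})$, and Lemma~\ref{lem:l2} applies with exponent $\alpha$. The last two terms are $\omega_{f_{h-1}}(2^{-j})$ and $2^{-j}\omega_{f_h}(1)$. They are covered by the same lemma with exponent $\min(\nu_i,1/2)$. This proves the claim.

Since $c<1$, condition \eqref{eq:good} holds for $\lambda=2^j$ whenever $Q_j\le c/(4C_h)$. This excludes at most $16C_h^2C_{\mathcal F}/c^2$ values of $j$. Both assertions follow from Lemma~\ref{lem:hg}, with $C=16C_h^2C_{\mathcal F}$.

(ii) Choose $i\le h-2$ and $\theta$ with $\nu_i<\theta<1-1/m$, where $m=h-i$. Let $\chi$ be a smooth compactly supported function on $\R^{ni}$ that equals one for $\|p\|\le1$. For $\tau\in[0,1]$, let $\Sigma_\tau$ be the plant in which the first component of $f_i$ is
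\[
F_\tau(p)=2L\chi(p)(|p|^2+\tau^2)^{\theta/2}
\]
and all other drift components vanish. It is smooth for $\tau>0$.

The derivatives of order $k\ge0$ of $(|p|^2+\tau^2)^{\theta/2}-\tau^\theta$ are $O(|p|^{\theta-k})$, uniformly in $\tau$. In a smooth dyadic partition of unity, the piece of this function at $|p|\approx2^{-j}$ therefore has $H^{\nu_i+ni/2}$ norm $O(2^{-j(\theta-\nu_i)})$ for $j\ge0$. These norms are summable. Hence we can fix $L>0$ so that every $\Sigma_\tau$ belongs to $\mathcal F$. Let $c_0$ be given by Lemma~\ref{lem:escape} with $r_0=1$.

The plant $\Sigma_\tau$ has an operating point $(x^\tau,0)$ in which the first component of $\xi_{i+1}$ is $-2L\tau^\theta$ and all other coordinates vanish. Let $y$ be the first component of $\xi_i$, and $q$ the first component of $\xi_{i+1}-x^\tau_{i+1}$. Start at $x^\tau$ with $y$ raised to $\eta\in(0,c_0)$, and assume that
\begin{equation}\label{eq:tau}
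2\tau^\theta\le(\eta/2)^\theta .
\end{equation}
Then no control keeps $\|\xi-x^\tau\|\le c_0$ for all time. If one did, then $|q^{(m-1)}|\le c_0$, because $q^{(m-1)}$ is a component of $\xi_h$. The lower derivatives of $q$ vanish at $t=0$, and for $y\ge\eta/2$,
\[
\dot y\ge2L(y^\theta-\tau^\theta)+q\ge Ly^\theta+q .
\]
Lemma~\ref{lem:escape} would then give $y>c_0$ at some time. Taking $\tau=0$ and using Remark~\ref{rem:hold} proves $c^*\ge c_0$ for $\Sigma_0$.

Now fix a design. Since $\beta(\eta,0)\to0$ as $\eta\to0$, there is $\eta\in(0,c_0)$ such that the event $E=\{\beta(\eta,0)\le c_0/2\}$ has probability greater than $1-\epsilon/2$ when the plant is $\Sigma_0$. The relative entropy between the laws of the measurements under $\Sigma_0$ and $\Sigma_\tau$ is $O(N\sup|F_\tau-F_0|^2)$, which tends to zero with $\tau$. By Pinsker's inequality, there is $\tau>0$ satisfying \eqref{eq:tau} for which $E$ has probability greater than $1-\epsilon$ under $\Sigma_\tau$.

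Under the constant input $\upsilon=-\kappa(x^\tau)$, the point $x^\tau$ is a closed-loop solution. On $E$, a certificate with residual $c_0/2$ would keep the perturbed solution within $c_0$ of it, and we have shown this to be impossible.
\end{proof}

\begin{remark}
For Lipschitz drifts, one large $\lambda$ satisfies \eqref{eq:good} for all $c$ at once, so the residual is zero. This covers the squared-exponential kernels used in the examples of \cite{source}. It also covers each smooth plant $\Sigma_\tau$ separately. The second assertion of (ii) says that no fixed number of measurements yields a valid certificate for all of these plants.
\end{remark}

The same threshold governs typical drifts.

\begin{corollary}\label{cor:samples}
Consider the chain \eqref{eq:chain} with $h\ge3$, where $f$ is a sample of a zero-mean Mat\'ern GP of smoothness $\nu$. Put $\alpha=1-1/(h-1)$. If $\nu>\alpha$, then almost surely $c^*(a)=0$ for all $a$. If $\nu<\alpha$, then almost surely $c^*(a)>0$ at every local minimizer of $f$, and these points are dense.
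\end{corollary}
\begin{proof}
For $\nu<\alpha$, take $\theta\in(\nu,\alpha)$. Lemma~\ref{lem:min} allows us to apply Lemma~\ref{lem:escape} with $m=h-1$, $y=\xi_1-a$ and $q=\xi_2+f(a)$. The claim follows from Remark~\ref{rem:hold}.

For $\nu>\alpha$, fix $a$, $c>0$ and bounded sets $X,U$. Choose
\[
R>C_h\sup_{x\in X}\|x-x^*\|+4C_h\sup_{v\in U}|v|+c .
\]
Replace $f$ by its continuous extension that is constant on each side of $[a-R,a+R]$. This extension is H\"older of some order above $\alpha$, so \eqref{eq:good} holds for large $\lambda$. Use $\kappa(x)=\kappa_\lambda(x-x^*)$. Applying \eqref{eq:zeta} with $\xi'\equiv x^*$ and dividing by $\lambda^{h-1}$ gives $|\xi_1-a|<R$ for all solutions from $X$. The replacement therefore does not affect these solutions, and $c^*(a)\le c$.
\end{proof}

The second main result is a converse to Lemma~\ref{lem:lower}. Its controller uses a saturated virtual control for $\xi_3$ and never differentiates the model.

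\begin{theorem}\label{thm:third}
Consider the chain \eqref{eq:chain} with $h=3$. Let $f$ be continuous, with $f(y)=o(|y|^{1/2})$ as $|y|\to\infty$, and suppose that it has no avalanche of rate $c$. If $a$ is not a point of increase of $f$, then $c^*(a)\le c$.
\end{theorem}
\begin{proof}
Braking in both directions lets $\xi_3$ range over $[-c,c]$, which would only give residual $2c$. To avoid this loss, we steer solutions into a small well of $f$ next to $a$, where braking is needed in one direction only.

By translation, assume $a=0$ and $f(0)=0$. Since $0$ is not a point of increase, after a reflection $f$ takes positive values at negative points arbitrarily close to $0$. Fix $\eta\in(0,1)$, $X=[-R_0,R_0]^3$ with $R_0\ge c+1$, and $U=[-\bar\upsilon,\bar\upsilon]$. We construct a law with residual $c+3\eta$.

\medskip\noindent\emph{Construction.} Choose $H\in(0,\eta/2)$ and $-\eta<q_1<p_1<0<p_2<q_2<\eta$ such that
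\[
f>3H/2\ \text{ on }[q_1,p_1],\qquad f<H/2\ \text{ on }[0,q_2].
\]
Let $S=[p_1,p_2]\times\R$. Let $\chi:\R\to[0,1]$ be continuous, equal to one on $[p_1,p_2]$ and to zero outside $(q_1,q_2)$. Put $M_0=R_0+1+\max_{|y|\le R_0+1}|f(y)|$.

By Lemma~\ref{lem:brake}(i), some $R\ge M_0$ bounds $|y|$ on all braking arcs that start in $[-M_0,M_0]^2$. By Lemma~\ref{lem:brake}(ii), there is $\delta\in(0,H/4)$ such that
\begin{equation}\label{eq:delta}
\text{arcs with }|y(0)|\le R\text{ and }|w(0)|\le2\delta\text{ have }|w|<H/2\text{ and length less than }p_2/2 .
\end{equation}
Choose $0<\rho<\min(\delta,p_2/2,|p_1|)$ with $f(\rho)\le\delta$. Define
\begin{align}
g(y)&=\chi(y)H+(1-\chi(y))\big(f(y)+\delta\sgn y\big),\label{eq:g}\\
\psi(y,z)&=-c\,\min\Big(1,\frac{\|(y,z)\|}{\rho}\Big)\sat\Big(\frac{2(z+g(y))}{\delta}\Big).\notag
\end{align}
For a continuous model $\mu$, let $\psi_\mu$ be obtained by writing $\mu$ for $f$ in \eqref{eq:g}. The choice $\mu=f$ is allowed. The control law is
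\begin{equation}\label{eq:sat}
u=-\Lambda\big(\xi_3-\psi_\mu(\xi_1,\xi_2)\big)+\upsilon .
\end{equation}
Its feedback part is continuous and vanishes at the origin.

Steps 1--3 concern the reduced system
\begin{equation}\label{eq:red}
\dot y=w=f(y)+z,\qquad\dot z=\psi(y,z).
\end{equation}
Its solutions are complete, and it has the following properties.
\begin{enumerate}
\item[(P1)] We have $g-f\ge\delta$ for $y\ge0$, and $g-f\le-\delta$ for $y\le p_1$. Hence $\psi=-c$ near every point with $y>\rho$ and $w\ge0$, and $\psi=c$ near every point with $y\le p_1$ and $w\le0$. By Lemma~\ref{lem:brake}(iii), outward motion ($yw>0$) cannot start from $w=0$ at such points.
\item[(P2)] If $y\notin(q_1,q_2)$ and $|w|\ge2\delta$, then $\psi=-c\sgn w$.
\item[(P3)] We have $g\le H$ on $[p_1,q_2]$ and $g\ge H$ on $[q_1,p_2]$. Hence $z\ge-H$ persists while $y\in[p_1,q_2]$, and $z\le-H$ persists while $y\in[q_1,p_2]$. In $S$, the coordinate $z$ moves monotonically towards $-H$.
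\item[(P4)] If $z\ge-H-\delta/2$, then $w>0$ at $y=p_1$. If $z\le-H+\delta/2$, then $w<-H/4$ for $y\in[0,p_2]$.
\end{enumerate}

\medskip\noindent\emph{Step 1: two traps.} By (P3) and (P4), the box
\[
Q=[p_1,p_2]\times[-H-\delta/2,-H+\delta/2]
\]
is forward invariant. On it, $\psi=-2c(z+H)/\delta$ does not depend on $y$.

Next, a solution that starts in $[p_1,\rho]\times[-H-\delta/2,\rho]$ never leaves $S$. While it is in $S$, the coordinate $z$ stays in $[-H-\delta/2,\rho]$, so (P4) blocks the left edge. Whenever $y=\rho$, we have $w\le f(\rho)+\rho\le2\delta$. By (P1), the rightward motion during an excursion into $y>\rho$ is a single braking arc from $y=\rho$. By \eqref{eq:delta}, it ends with $y<\rho+p_2/2<p_2$.

\medskip\noindent\emph{Step 2: attraction.} We show that every solution from $[-R_0,R_0]^2$ eventually remains in $S$. Note that $z$ is bounded as long as $y$ is, since $z\dot z\le0$ when $|z|>|g(y)|$. In particular, $|z|\le M_0$ until $|y|$ first reaches $R_0+1$.

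A solution cannot stay outside $S$ forever with $yw\le0$. If it did, $y$ would converge, and $w\to0$ by Barbalat's lemma. The bounds on $g-f$ in (P1) would then give $\dot z=-c\sgn y$ for all large $t$, although $z$ is bounded. A solution that never moves outward outside $S$ therefore reaches $S$ and stays there.

Any other solution moves outward outside $S$ at some time before $|y|$ first reaches $R_0+1$. From then on it follows a braking arc, which ends outside $S$ with $w=0$ and $|y|\le R$. By (P1) and the previous paragraph, it then moves inward until it reaches $S$. There are two cases.

Suppose that the arc ends with $y>p_2$. If $y\le q_2$, then $z=-f(y)>-H$ at that moment. If $y>q_2$, then (P2) and \eqref{eq:delta} give $|w|<H/2$ until $y=q_2$, and there $z=w-f(q_2)>-H$. By (P3), the solution reaches $y=p_2$ with $z\ge-H$ and $w\le0$. In $S$, the coordinate $z$ is then nonincreasing and at least $-H$. The left edge is blocked by (P4). At every later visit to $y=p_2$ we have $w\le0$, so the right edge is blocked by (P1).

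Suppose instead that the arc ends with $y<p_1$. The same argument, with $f>3H/2$ on $[q_1,p_1]$, shows that the solution reaches $y=p_1$ with $z\le-H$ and $w\ge0$. Then $z$ is nondecreasing and at most $-H$. The right edge is blocked by (P4), and the left edge by (P1).

Once a solution remains in $S$, the coordinate $z$ is monotone and bounded, so $\psi\to0$ along a sequence of times tending to infinity. Hence either $(y,z)$ accumulates at the origin or $z\to-H$. Put $\delta'=(\delta/2)\min(1,\eta/(2c))$. In both cases, using (P4) in the second, the solution enters the open set
\[
O=(p_1,\rho)\times(-H-\delta',\rho).
\]
The entry times are bounded by some $T>0$. Otherwise the Arzel\`a--Ascoli theorem would give a solution from $[-R_0,R_0]^2$ that never enters $O$. By Step 1 and (P3), after entering $O$ a solution stays in $[p_1,p_2]\times[-H-\delta',\rho]$. Thus
\begin{equation}\label{eq:late}
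\|(y,z)\|<\eta\quad\text{and}\quad-c\le\psi\le\eta/2\qquad\text{for all }t\ge T .
\end{equation}

\medskip\noindent\emph{Step 3: solutions with a common initial state.} Forward solutions are locally unique outside $Q\cup[-\rho,\rho]^2$. Where $w\ne0$, this follows from the equation $dz/dy=\psi(y,z)/(f(y)+z)$, whose right side is continuous and locally Lipschitz in $z$. Where $w=0$, the function $\psi$ is locally constant and equal to $c$ or $-c$, so Lemma~\ref{lem:brake}(iii) applies.

Two solutions with the same initial state therefore agree until they meet $Q$ or $[-\rho,\rho]^2$. After meeting $Q$, they stay in it and have the same $z$, and so the same $\psi$. After meeting $[-\rho,\rho]^2$, they stay in $S$ with $-H\le z\le\rho$, where $-c\le\psi\le0$. In all cases,
\begin{equation}\label{eq:pair}
\|(y,z)-(y',z')\|\le2\eta\quad\text{and}\quad|\psi(y,z)-\psi(y',z')|\le c\qquad\text{for all }t\ge0 .
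\end{equation}

\medskip\noindent\emph{Step 4: the full system.} Let $\Lambda\ge\max(1,2\bar\upsilon/\eta)$. Since $|\psi_\mu|\le c$, solutions from $X$ under \eqref{eq:sat} satisfy $|\xi_3|\le R_0$. They are therefore complete. On $[0,2T]$, the pairs $(\xi_1,\xi_2)$ are bounded and equi-Lipschitz, uniformly in $\Lambda$, $\mu$ and $\upsilon$. Let $J$ be a compact interval that contains all these values of $\xi_1$. Integrating \eqref{eq:sat} gives
\[
\xi_2(t)-\xi_2(0)-\int_0^t\psi_\mu(\xi_1,\xi_2)\,dt'=\frac1\Lambda\Big(\xi_3(0)-\xi_3(t)+\int_0^t\upsilon\,dt'\Big).
\]
As $\Lambda\to\infty$ and $\sup_J|\mu-f|\to0$, every sequence of such pairs thus has a subsequence that converges uniformly on $[0,2T]$ to a solution of \eqref{eq:red}. By \eqref{eq:late} and \eqref{eq:pair}, there is $\delta_0\in(0,\eta)$ such that the following hold whenever $\Lambda\ge1/\delta_0$ and $\sup_J|\mu-f|\le\delta_0$, for all inputs with values in $U$.
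\begin{enumerate}
\item[(A)] Every solution from $X$ has $\|(\xi_1,\xi_2)\|<\eta$ and $-c\le\psi_\mu<\eta$ on $[T,2T]$.
\item[(B)] If two solutions from $X$ start within $\delta_0$ of each other, then on $[0,T]$ their first two coordinates differ by at most $3\eta$, and their values of $\psi_\mu$ by at most $c+\eta$.
\end{enumerate}
By (A), $\xi(T)\in X$. Iterating shows that (A) holds for all $t\ge T$, and that the distance between any two solutions from $X$ is bounded by a constant $M$.

Write $\Delta$ for the difference between two solutions. For $t\ge t_0$, \eqref{eq:sat} gives
\[
|\Delta\xi_3(t)|\le e^{-(t-t_0)}|\Delta\xi_3(t_0)|+\sup_{[t_0,t]}|\Delta\psi_\mu|+\eta .
\]
If $\|\Delta\xi(0)\|\le\delta_0$, take $t_0=0$ and use (A) and (B) to get $\|\Delta\xi(t)\|\le c+3\eta$ for all $t$. Otherwise take $t_0=T$ and use (A) to get $\|\Delta\xi(t)\|\le Me^{T-t}+c+3\eta$, which is also true for $t\le T$. Hence \eqref{eq:isps} holds with residual $c+3\eta$, $\beta(r,t)=Me^{T-t}r/\delta_0$ and any $\gamma$. Since $\eta$ was arbitrary, $c^*(a)\le c$.
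\end{proof}

\begin{remark}
The model $\mu$ in \eqref{eq:sat} has to approximate $f$ only uniformly on a compact interval, so a sufficiently accurate GP posterior mean can be used. The remaining parameters of the law depend on $f$, and we give no bound on the number of measurements needed to choose them.
\end{remark}

\section{Case Study}
We evaluate the optimal residual of the third-order chain analytically in two cases at the critical smoothness: (i) drifts with a square-root modulus of continuity, and (ii) GP samples with the exponential kernel.

\subsection{Square-Root Drift}
The condition
\begin{equation}\label{eq:half}
|f(y)-f(y')|\le L\sqrt{|y-y'|}
\end{equation}
is the one assumed in \cite[Lemma 3.7]{source} to obtain a deterministic bound on the model error.

\begin{corollary}\label{cor:half}
Let $h=3$, and let $f$ be bounded and satisfy \eqref{eq:half}. Then $c^*(a)\le L^2/8$ at every $a$ that is not a point of increase of $f$. Equality holds for $f(y)=L\min(\sqrt{|y|},L)$ at $a=0$.
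\end{corollary}
\begin{proof}
Consider a rightward avalanche of rate $c$, translated so that it starts at $0$ and $f(0)=0$. Then $\dot y\le L\sqrt y-ct$, so $b=\sup_{t>0}y(t)/t^2$ is at most $L^2/4$. Integrating $\dot y\le(L\sqrt b-c)t$ gives $2b\le L\sqrt b-c$. Hence
\[
c\le L\sqrt b-2b\le L^2/8 .
\]
Theorem~\ref{thm:third} therefore applies to every rate above $L^2/8$.

The stated drift satisfies \eqref{eq:half}, and $0$ is not a point of increase. The curve $y=(Lt/4)^2$, $z=-L^2t/8$, $0\le t\le4$, is an avalanche of rate $L^2/8$ and length $L^2$. Lemma~\ref{lem:lower} gives equality.
\end{proof}

After the change of variables \eqref{eq:loewner} below, the bound on the rate and the extremal example are those of Lind \cite[Lemma 1 and the preceding example]{lind}.

\subsection{Exponential Kernel}
The Mat\'ern kernel of smoothness $1/2$ is $k(y,y')=s^2e^{-|y-y'|/\ell}$, with signal variance $s^2$ and length scale $\ell$. For $h=3$, Theorem~\ref{thm:main} gives $c^*=0$ for every drift in its RKHS. Samples of the GP have a different answer.

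\begin{theorem}\label{thm:OU}
Consider the chain \eqref{eq:chain} with $h=3$, where $f$ is a sample of the zero-mean GP on $\R$ with covariance $s^2e^{-|y-y'|/\ell}$. Almost surely,
\[
\sup_{a\in\R}c^*(a)=\frac{s^2}{\ell},
\]
and every open interval contains a point with $c^*(a)>0$.
\end{theorem}
\begin{proof}
Put $\sigma^2=2s^2/\ell$. The process $f$ is a stationary Ornstein--Uhlenbeck process. It is mixing, has the same law as $-f(-\,\cdot)$, and almost surely satisfies $f(y)=O(\sqrt{\log|y|})$. By Girsanov's theorem and reversibility, for fixed $q$ the law of $r\mapsto f(q\pm r)-f(q)$ on a bounded interval $[0,D]$ is equivalent to that of $\sigma$ times a standard Brownian motion. Brownian motion almost surely has no point of increase \cite{dek}, so neither has $f$.

For $q\in\R$ and $w_0>0$, consider the equation
\begin{equation}\label{eq:loewner}
W(r)=w_0+f(q-r)-f(q)+c\int_0^r\frac{dr'}{W(r')} .
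\end{equation}
Its solution is unique up to the first zero $r^*(q,w_0)\in(0,\infty]$. Solutions are ordered in $w_0$, so $r^*$ is nondecreasing in $w_0$.

Along a rightward braking arc, $dz/dy=-c/w$. The velocity at position $q-r$ therefore solves \eqref{eq:loewner}, and an avalanche from $a$ that passes $q$ with velocity $w_0$ gives $r^*=q-a$. Conversely, let $r^*$ be finite and put $a=q-r^*$. The integral in \eqref{eq:loewner} converges at $r^*$, because the other terms do. The time change $t(y)=\int_a^ydy'/W(q-y')$ then defines an avalanche from $a$ of rate $c$ and length $r^*$.

If the increments of $f$ are replaced by $\sigma$ times a Brownian motion, then $W/\sigma$ is a Bessel process of dimension
\[
1+2c/\sigma^2=1+c\ell/s^2 .
\]
We use the following facts about such a process started at a positive point \cite{revuz,going}. In dimension $2$ it almost surely never reaches zero. In dimensions between $1$ and $2$ it reaches zero almost surely, and the hitting time has unbounded support and scales in law with the square of the starting point.

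First let $c=s^2/\ell$. Almost surely, $r^*(q,w_0)=\infty$ for all rational $q$ and all rational $w_0>0$. By monotonicity, the same is true for all $w_0>0$. Every rightward avalanche passes a rational point with positive velocity, so none exists. Reflection excludes leftward avalanches. Theorem~\ref{thm:third} now gives $c^*(a)\le s^2/\ell$ for all $a$ simultaneously.

Next let $0<c<s^2/\ell$. By the equivalence of laws, the event $\{s^2/\ell<r^*(q,1)<\infty\}$ has positive probability. By mixing, it almost surely occurs for some integer $q$. Lemma~\ref{lem:lower} then gives a point with $c^*(a)\ge c$. Letting $c\uparrow s^2/\ell$ along a sequence proves the formula.

Finally, for such a rate $c$, scaling and monotonicity give $r^*(q,w_0)\to0$ almost surely as $w_0\to0$ in the Brownian case, and hence also for $f$. Avalanches thus start arbitrarily close to every rational $q$, and Lemma~\ref{lem:lower} proves the last claim.
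\end{proof}

Up to scaling, \eqref{eq:loewner} is the Loewner equation on the real line. With a Brownian driver, its Schramm--Loewner parameter is $2\sigma^2/c$. The value $c=s^2/\ell$ corresponds to parameter $4$, the largest for which the trace is a simple curve \cite{rohde}. Avalanches correspond to the real solutions that leave the singularity, which are studied in \cite{beliaev}.

\section{Conclusion}
This paper studied how small the residual in incremental practical stability can be made. For strict-feedback systems with drifts in Mat\'ern RKHS balls, the smoothness of each stage and its distance from the input decide whether the worst-case residual can be made arbitrarily small. Data are unnecessary for this at and above the threshold, and insufficient below it. These statements place no limit on the feedback gain, so they do not exclude a benefit from learning when the gain is bounded. For the third-order chain with an exponential-kernel GP drift, the supremum over operating points of the optimal semiglobal residual is the signal variance divided by the length scale. For GP samples at the critical smoothness with $h\ge4$, the optimal residual remains undetermined.

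\end{document}
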